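# Graph Neural Networks Under Network Confounding: Primitive Conditions and a Sharp Limit on Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies doubly robust inference from a single network when interference decays with distance and nuisance functions are estimated by graph neural networks (GNNs). Leung and Loupos prove asymptotic normality by assuming that the trained GNNs converge quickly and satisfy a stochastic equicontinuity condition. We derive both properties, without sample splitting. Suppose outcomes are bounded, $s$-neighborhoods grow like $e^{\lambda s}$, and dependence decays like $e^{-\alpha s}$. It then suffices that a shallow architecture has approximation error $o(n^{-1/4})$ and, up to logarithms, fewer than $n^{(1-\lambda/\alpha)/2}$ parameters. The exponent is sharp: beyond it, no estimator is uniformly root-$n$ consistent. We also bound the approximation error in nonparametric models with endogenous peer effects in outcomes and selection. This gives valid confidence intervals under conditions on structural primitives.

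## 1 Introduction

A doubly robust estimator behaves as if its nuisance functions were known when the first stage is accurate and does not overfit. With independent data, convergence rates for neural networks deliver the first property and cross-fitting delivers the second. Neither tool applies directly to one network with endogenous peer effects, because every observation can depend on the unobservables of every connected unit.

Leung and Loupos (2022), henceforth LL, propose GNNs for the first stage in this setting. Their main result, Theorem 1, shows that the resulting estimator is asymptotically normal. The two first-stage properties are imposed as their Assumption 5, whose verification they leave open. They identify two missing ingredients: concentration inequalities for their dependent data, and nonparametric approximation rates for GNNs. By analogy with the lasso, they suggest architectures with $o(\sqrt n)$ parameters. (Our numbering of their results follows the revised version of their paper.)

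This paper supplies both ingredients and determines how many parameters are affordable. When neighborhoods grow exponentially, the answer can be polynomially smaller than $\sqrt n$. For example, suppose a rare unobserved event raises vaccine adoption throughout a large neighborhood. A flexible GNN can attribute this to covariates, and one draw of the data cannot reveal the mistake.

### 1.1 Contributions

Our first contribution replaces LL's Assumption 5 with conditions on the size and approximation error of the architecture. Theorem 1 gives first-stage rates, stochastic equicontinuity, and an explicit remainder for the full-sample estimator on an arbitrary network. Outcomes may be unbounded. Theorem 2 gives asymptotic normality and consistent standard errors.

Second, Theorem 3 gives a lower bound for every estimator. For bounded outcomes, it shows that the exponent in our restriction on the number of parameters cannot be improved.

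Third, Theorem 4 removes the condition on approximation error in nonparametric simultaneous equations models. Under incomplete-information selection, it covers every network with polylogarithmic degrees and every contraction modulus below one. The smoothness requirement is the one familiar from independent data, namely more than half the number of arguments of the structural functions.

### 1.2 Related Literature

The closest result is due to Wang, Gu and Otsu (2024), who extend Farrell, Liang and Misra (2021) to GNNs. They work with a dependency graph and a target generated by a fixed number of message-passing rounds. Endogenous peer effects generally make the dependency graph complete on each component and the number of rounds infinite. Emmenegger et al. (2025) also use a dependency graph. Chen et al. (2026) obtain rates for linear graph convolutions with a neural readout and independent errors.

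Cao and Leung (2025) prove stochastic equicontinuity under $\beta$-mixing, given a stability property and a convergence rate for the learner. Extensions of LL to other estimands continue to assume first-stage rates (Wu and Xiao, 2026; Zhang, Fu and Wang, 2026).

Several of our tools are borrowed. The rate argument follows the usual sieve template (Chen and Shen, 1998), and Deb and Mukherjee (2024) study tradeoffs between dependence and complexity for sequences. Our dependence coefficient is a form of near-epoch dependence (Jenish and Prucha, 2012). We use Finner's (1992) inequality to obtain a tail bound of the type in Gavinsky et al. (2015). Our use of influence matrices is related to Jiang et al. (2025).

Random node features are due to Abboud et al. (2021) and Sato, Yamada and Kashima (2021). Averaging over them is studied by Gonon, Meyer-Brandis and Weber (2026) and Nerem et al. (2026). Hu, Long and Zhou (2025) approximate equilibria of games by unrolling a contraction, as we do.

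The next two sections define the model and the GNNs. Section 4 presents the asymptotic theory, §5 the lower bound, and §6 the peer effects models. Section 7 concludes.

Let $\ell(i,j)$ be path distance in the undirected network $\mathbf A$, and let $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$. Write $N_n(s)$ and $\bar N_n(s)$ for the maximum and average of $|\mathcal N(i,s)|$ over all units. Radii are nonnegative integers. For unit-level quantities, $\bar x_i$ is the mean over the neighbors of $i$, or zero if there are none. We write $[x]_b$ for $x$ truncated to $[-b,b]$ and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ may change between lines but do not depend on $n$, units, or radii.

## 2 Setup

The units are $\mathcal N_n=\{1,\dots,n\}$ with $n\ge3$. As in LL, outcomes and binary treatments are
$$Y_i=g_n(i,\mathbf D,\mathbf X,\mathbf A,\boldsymbol\varepsilon),\qquad D_i=h_n(i,\mathbf X,\mathbf A,\boldsymbol\nu),$$
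and the data are $(\mathbf Y,\mathbf D,\mathbf X,\mathbf A)$. We condition on $(\mathbf X,\mathbf A)$ throughout and treat it as nonrandom.

**Assumption 1** (Unobservables). The vectors $U_i=(\varepsilon_i,\nu_i)$ are independent across $i$.

This is LL's Assumption 6(a). Unconfoundedness, meaning independence of $\boldsymbol\varepsilon$ and $\boldsymbol\nu$, matters for interpreting the estimand but is not used in our upper bounds.

### 2.1 Estimand

Let the exposure $T_i$ be any known function of $\mathbf A$ and the treatments in $\mathcal N(i,1)$. Fix exposure values $t,t'$ and a nonrandom subpopulation $\mathcal M_n$ of size $m_n$. For $u\in\{t,t'\}$, define
$$I_{iu}=\mathbf 1\{T_i=u\},\qquad p_{iu}=\mathbf E I_{iu},\qquad \mu_{iu}=\mathbf E[Y_i\mid T_i=u].$$
Sums over $i$ range over $\mathcal M_n$, and dropping the index $i$ denotes the corresponding vector. Put $\langle v,w\rangle=m_n^{-1}\sum_i v_iw_i$ and $\|v\|^2=\langle v,v\rangle$. The estimand is
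$$\tau=m_n^{-1}\sum_i(\mu_{it}-\mu_{it'}).$$

### 2.2 Estimator

Define
$$\varphi_i=\frac{I_{it}(Y_i-\mu_{it})}{p_{it}}-\frac{I_{it'}(Y_i-\mu_{it'})}{p_{it'}},\qquad \sigma_n^2=\operatorname{Var}\Big(m_n^{-1/2}\sum_i\varphi_i\Big).$$
Let $\hat\varphi_i$ be the same expression with the GNN estimates of §3. LL's estimator is
$$\hat\tau=m_n^{-1}\sum_i(\hat\varphi_i+\hat\mu_{it}-\hat\mu_{it'}).$$
For the variance we use the uniform-kernel estimator of Kojevnikov, Marmer and Song (2021), with an explicit bandwidth:
$$\hat\sigma^2=\frac1{m_n}\sum_{i,j\in\mathcal M_n}\hat\varphi_i\hat\varphi_j\mathbf 1\{\ell(i,j)\le b_n\},\qquad b_n=\max\{b\le n:N_n(b)\le n^{1/4}\}.$$

**Assumption 2** (Moments). (a) For some $q\in[4,\infty]$ and $M<\infty$, $\|Y_i\|_q\le M$ for all $n,i$. (b) For some $\pi>0$, $m_n\ge\pi n$ and $p_{iu}\in[\pi,1-\pi]$ for all $n$, $i\in\mathcal M_n$, and $u\in\{t,t'\}$. (c) $\liminf_n\sigma_n^2>0$.

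These conditions follow from LL's Assumptions 1 and 4. We set $\kappa=(q-2)/(q-1)$, with $\kappa=1$ when $q=\infty$.

### 2.3 Interference

For a random variable $\xi_i$ attached to unit $i$, let $\xi_i^{[s]}=\mathbf E[\xi_i\mid U_j,\ j\in\mathcal N(i,s)]$. We measure dependence by
$$\theta_n(s)=\max_{i\in\mathcal M_n,\ u\in\{t,t'\}}\Big(\big\|I_{iu}-I_{iu}^{[s]}\big\|_1+\big\|I_{iu}Y_i-(I_{iu}Y_i)^{[s]}\big\|_1\Big).$$

LL assume approximate neighborhood interference (ANI; Leung, 2022). ANI compares $Y_i$ and $D_i$ with the values produced by the model restricted to $\mathcal N(i,s)$, holding the remaining inputs fixed. It bounds the mean absolute differences by $\gamma_n(s)$ and $\eta_n(s)$ respectively, the former conditionally on $\mathbf D$.

**Proposition 1.** *Under ANI and Assumption 2(a), for $r\ge1$ and $s\ge0$,*
$$\theta_n(r+s)\le C\big\{\gamma_n(r)+(N_n(r)\eta_n(s))^{1-1/q}\big\}.$$

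*Proof.* See §SA.2. ∎

Thus $\theta_n$ decays exponentially if the ANI coefficients do and neighborhoods grow at most exponentially. To see this, take $r$ to be a small multiple of $s$.

## 3 Graph Neural Networks

### 3.1 Architecture

Starting from $h_i^{(0)}=X_i$, a GNN computes
$$h_i^{(l)}=\Phi_{0l}\Big(h_i^{(l-1)},\ \Gamma\big(\{\Phi_{1l}(h_i^{(l-1)},h_j^{(l-1)}):A_{ij}=1\}\big)\Big),\quad l=1,\dots,L,\tag{1}$$
and returns $F_i=[\Phi_o(h_i^{(L)})]_B$ for a constant $B$. Each $\Phi$ is a multilayer perceptron (MLP) with ReLU activation. The aggregator $\Gamma$ stacks any of the coordinatewise sum, mean, minimum, maximum, and standard deviation, possibly multiplied by polynomially bounded degree scalers. It returns zero on the empty set. This covers both architectures in LL.

Each weight or bias is either a fixed constant or a free parameter, and parameters may be shared. Let $K_n$ be the total number of affine maps in the MLPs. Let $\mathcal F_n$ be the set of outputs $(F_i)_{i\in\mathcal M_n}$ obtainable with at most $P_n\ge1$ nonzero free parameters. For a dense architecture, $P_n$ is the parameter count. The *complexity* of the architecture is
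$$V_n=P_nK_n\log n.$$
If $L$ and the MLP depths are $O(\log n)$, as in LL, then $V_n=O(P_n\log^3n)$.

### 3.2 GNN Estimator

The training criteria are
$$Q^\mu_u(F)=\frac1{m_n}\sum_iI_{iu}(Y_i-F_i)^2,\qquad Q^p_u(F)=\frac1{m_n}\sum_i\big(\log(1+e^{F_i})-I_{iu}F_i\big).$$
Given fits $\hat F^\mu_u,\hat F^p_u\in\mathcal F_n$, set $\hat\mu_u=\hat F^\mu_u$ and $\operatorname{logit}\hat p_u=\hat F^p_u$. Both are trained on the units in $\mathcal M_n$, without sample splitting.

**Assumption 3** (Architecture). (a) Covariates, weights, biases, vector dimensions, and $K_n$ are bounded in absolute value by a fixed power of $n$. (b) There are nonrandom sequences $a_\mu,a_p$ such that, for $u\in\{t,t'\}$, $\mathcal F_n$ has an element within $a_\mu$ of $\mu_u$ and an element within $a_p$ of $\operatorname{logit}p_u$ in $\|\cdot\|$. (c) The fits minimize $Q_u^\mu$ and $Q_u^p$ over $\mathcal F_n$ up to errors $O_p(a_\mu^2)$ and $O_p(a_p^2)$, respectively.

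Parts (b) and (c) name the approximation and optimization errors. They do not yet require either to be small.

## 4 Asymptotic Theory

The cost of learning the nuisance functions is
$$\rho_n=\min_{s\ge0}\left\{\Big(\frac{V_nN_n(s)}n\Big)^{1-1/q}+\theta_n(s)\right\}.\tag{2}$$
The first term reflects that one unobservable can move $N_n(s)$ nearby observations. The second accounts for influence from farther away. The radius $s$ appears only in the analysis and is unrelated to $L$. Define
$$e_\mu=a_\mu+\sqrt{\rho_n},\qquad e_p=a_p+\sqrt{\rho_n}.$$

**Theorem 1.** *Under Assumptions 1, 2(a)–(b), and 3, the following hold for $u\in\{t,t'\}$.*

*(a) $\|\hat\mu_u-\mu_u\|=O_p(e_\mu)$ and $\|\hat p_u-p_u\|=O_p(e_p)$.*

*(b) With operations on vectors taken coordinatewise,*
$$\langle\hat\mu_u-\mu_u,\ 1-I_u/p_u\rangle=O_p(\sqrt{\rho_n}\,e_\mu),\qquad\langle1/\hat p_u-1/p_u,\ I_u(Y-\mu_u)\rangle=O_p(\sqrt{\rho_n}\,e_p).$$

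*(c) $\hat\tau-\tau=m_n^{-1}\sum_i\varphi_i+O_p(e_\mu e_p)$.*

*Proof.* See §SA.2. ∎

If $e_\mu,e_p\to0$ and $e_\mu e_p=o(n^{-1/2})$, parts (a) and (b) yield LL's Assumptions 5(a) and 5(b) for the two exposures. Their normality result then applies with their Assumption 5 proved. The next condition can be used in place of their remaining dependence conditions, Assumptions 6(b)–(d). Let
$$\Omega_n(r)=\sum_{s\ge r}\big(N_n(s+1)\,\theta_n(s)^\kappa\big)^{1/2}.$$

**Assumption 4** (Weak Dependence). There are radii $r_n$ with $N_n(2r_n)=o(n^{1/4})$ and $\Omega_n(r_n)(1+\Omega_n(0))\to0$.

**Theorem 2.** *Under Assumptions 1–4, if $e_\mu e_p=o(n^{-1/2})$, then*
$$\sigma_n^{-1}\sqrt{m_n}(\hat\tau-\tau)\stackrel d\longrightarrow\mathcal N(0,1).$$
*If $e_\mu+e_p=o(n^{-1/4})$, then also $\hat\sigma^2=\sigma_n^2+o_p(1)$.*

*Proof.* See §SA.2. ∎

For the two classes of networks that LL consider, the restrictions on dependence and complexity reduce to one inequality.

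**Corollary 1.** *Suppose Assumptions 1–3 hold, $a_\mu+a_p=o(n^{-1/4})$, and $\theta_n(s)\le Ce^{-\alpha s}$ for some $\alpha>0$. Both conclusions of Theorem 2 hold in either of the following cases.*

*(a) $N_n(s)\le C(1+s)^k$ and $V_n\log^kn=o(n^{\kappa/2})$.*

*(b) $N_n(s)\le Ce^{\lambda s}$ and $V_n=o(n^{(\kappa-\lambda/\alpha)/2})$.*

*Proof.* See §SA.2. ∎

For bounded outcomes and polynomial growth, this confirms LL's suggested budget of $o(\sqrt n)$ parameters up to logarithms. Under exponential growth our budget is smaller.

## 5 Lower Bound

This section shows that the smaller budget is unavoidable for any estimator. Take $T_i=D_i$, $(t,t')=(1,0)$, and $\mathcal M_n=\mathcal N_n$.

**Theorem 3.** *Let $\mathbf A$ be any network without isolated units. Fix integers $s\ge1$ and $1\le J\le n$, and a number*
$$0<\bar\eta\le\tfrac14\min\{1,\ JN_n(s)/n\}.$$
*There exist bounded covariates, a GNN architecture with $P_n=O(J+s)$, $K_n=O(s)$, and weights bounded by $n+1$, and a finite set of models with the following properties.*

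*(a) Each model satisfies unconfoundedness and Assumption 1, with $Y_i\in[0,1]$, $p_{iu}\in[1/4,3/4]$, and $\sigma_n^2\ge1/16$.*

*(b) Each satisfies ANI with $\gamma_n(r)=\mathbf 1\{r=0\}$ and $\eta_n(r)=\bar\eta\,\mathbf 1\{r<s\}$.*

*(c) In each, $\mu_u$ and $\operatorname{logit}p_u$ belong to $\mathcal F_n$ for $u=0,1$.*

*(d) For every estimator $\tilde\tau$, one of the models has*
$$\mathbf P\Big(|\tilde\tau-\tau|\ge\frac{\bar\eta}{64}\,\frac{\bar N_n(s-1)}{N_n(s)}\Big)\ge\frac14.$$

*Proof.* See §SA.2. ∎

To compare this with (2), suppose degrees are bounded and put $\rho^*=\min_r\{JN_n(r)/n+e^{-\alpha r}\}$, read as an infimum. Let $s$ be the first positive radius with $JN_n(s)/n\ge e^{-\alpha s}$, so $s=O(\log n)$. The choice
$$\bar\eta=\tfrac14\min\{JN_n(s)/n,\ e^{-\alpha(s-1)}\}$$
satisfies $\bar\eta\ge\rho^*/8$ and $\eta_n(r)\le e^{-\alpha r}$. Proposition 1 gives $\rho_n=O(\rho^*\log^3n)$ in these models. Hence the remainder in Theorem 1(c) matches the lower bound up to logarithms whenever $\bar N_n(s-1)\ge cN_n(s)$. This includes all vertex-transitive networks of bounded positive degree.

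**Corollary 2.** *Fix an integer $k\ge3$, $\lambda=\log(k-1)$, $\alpha>\lambda$, and $\omega$ with $(1-\lambda/\alpha)/2<\omega<1/2$. Along a sequence of $k$-regular networks, there are sets of models satisfying parts (a) and (c) of Theorem 3 with*
$$N_n(s)\le Ce^{\lambda s},\qquad\theta_n(s)\le Ce^{-\alpha s},\qquad V_n=O(n^\omega\log^2n),$$
*over which no estimator is uniformly root-$n$ consistent.*

*Proof.* See §SA.2. ∎

The exponent in Corollary 1(b) is therefore sharp for bounded outcomes. The GNNs in Corollary 2 have $O(\log n)$ layers, $o(\sqrt n)$ parameters, and no approximation error. These properties together do not guarantee root-$n$ inference.

## 6 Primitive Conditions

It remains to bound $a_\mu$ and $a_p$. We do so for nonparametric versions of LL's linear-in-means model and binary games.

### 6.1 Peer Effects

Let $X_i\in[0,1]^{d_x}$, $W_i=(X_i,\bar X_i)$, and $d=2d_x+3$. Let $(\varepsilon_i,\nu_i)$ be i.i.d. uniform on $[0,1]^2$, and suppose
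$$D_i=\mathbf 1\{\nu_i\le H(W_i,\bar S_i)\},\qquad Y_i=G_{D_i}(W_i,\bar D_i,\bar Y_i,\varepsilon_i).\tag{3}$$
Exposures take LL's form $I_{iu}=\mathbf 1\{D_i=d_u,\ \sum_jA_{ij}D_j\in\Delta_u\}$, where $d_u\in\{0,1\}$ and $\Delta_u$ is an interval.

**Assumption 5** (Peer Effects). The unknown functions $H,G_0,G_1$ map unit cubes to $[0,1]$, do not depend on $n$, and are Hölder smooth of order $\varsigma$. For some $\beta\in(0,1)$, $H$ is $\beta$-Lipschitz in $\bar S_i$, and $G_0,G_1$ are $\beta$-Lipschitz in $\bar Y_i$. One of the following holds.

- **(I) Incomplete information.** $S_j=H(W_j,\bar S_j)$ is the equilibrium adoption probability, and $N_n(1)\le C\log^Cn$. Set $\chi=0$.
- **(C) Complete information.** $S_j=D_j$, $H$ is nondecreasing in $\bar S_i$, and $\mathbf D$ is the least equilibrium. Also $N_n(s)\le C(\log^Cn)\,e^{\lambda s}$. Set $\chi=\lambda/\log(1/\beta)$.

Finally, $d/(2\varsigma)+\chi<1$.

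By contraction, $\mathbf Y$ is uniquely determined, as is $\mathbf S$ in case (I). Case (I) does not restrict the strength of peer effects relative to neighborhood growth. Its degree condition holds with probability tending to one for both random graph models in LL's simulations. Treatments are independent in that case, which is the key condition for the causal interpretation in LL's Proposition 1.

### 6.2 Random Features

Message passing on $\mathbf X$ alone cannot always approximate the nuisance functions of (3). Take constant covariates, independent treatments, and a network made of disjoint triangles and hexagons. Every GNN (1) then gives all units the same output. In a linear-in-means model with a direct treatment effect, however, $\mu_{i1}-\mu_{i0}$ is proportional to $\sum_k\beta^k(\tilde{\mathbf A}^k)_{ii}$, where $\tilde{\mathbf A}$ is the row-normalized adjacency matrix. This quantity differs between triangles and hexagons.

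We therefore give each unit $n$ auxiliary pairs $(\varepsilon_i^{(k)},\nu_i^{(k)})$, $k=1,\dots,n$. These are drawn i.i.d. uniform on $[0,1]^2$, independently of the model. Appending them to the covariates changes neither $\tau$ nor the nuisance functions. The same message-passing layers, with sum and mean aggregation, are run on each copy $(X_i,\varepsilon_i^{(k)},\nu_i^{(k)})_{i=1}^n$. The final embeddings are averaged over $k$ and passed to $\Phi_o$. This is (1) with shared parameters and one additional fixed linear map.

Fix $\omega$ with
$$d/(4\varsigma)<\omega<(1-\chi)/2,$$
and let $J=\lceil n^\omega\rceil$. Let $L$ and every MLP depth equal $\lceil C_1\log n\rceil$, and let hidden and embedding widths equal $\lceil C_1J\rceil$. Allow $\lceil C_1J\log^2n\rceil$ nonzero parameters, each bounded by $n$, and take $B\ge1/\pi$. Then $V_n=O(n^\omega\log^5n)$.

**Theorem 4.** *Suppose model (3) satisfies Assumptions 2(b)–(c) and 5. Use the architecture above with a sufficiently large constant $C_1$, and minimize the training criteria to within a nonrandom tolerance $o(n^{-1/2})$. Then*
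$$\sigma_n^{-1}\sqrt{m_n}(\hat\tau-\tau)\stackrel d\longrightarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma^2=\sigma_n^2+o_p(1).$$

*Proof.* See §SA.2. ∎

The receptive field of this GNN may contain the whole network. Estimation is still feasible because each layer only needs to approximate functions of at most $d$ arguments.

## 7 Conclusion

The first-stage hypotheses in LL's normality theorem can be derived from the size and approximation error of the architecture. The affordable size depends on how fast dependence decays relative to neighborhood growth. In nonparametric peer effects models, smoothness of the structural functions controls the approximation error.

Three limitations remain. We assume near-minimization of the training loss and do not analyze gradient descent. We retain LL's independence of unobservables across units. Finally, our sharpness result concerns bounded outcomes, holds up to logarithms, and uses dependent treatments. It leaves room for larger budgets in subclasses such as case (I).

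# Supplementary Appendix

## SA.1 Supporting Lemmas

We use the following published results.

**(F)** (Finner, 1992.) Let $f_i\ge0$ be functions of independent variables, each of which enters at most $k$ of the $f_i$. Then $\mathbf E\prod_if_i\le\prod_i(\mathbf Ef_i^k)^{1/k}$.

**(M)** (McDiarmid, 1989.) Suppose changing the $l$th of the independent arguments of $f$ changes $f$ by at most $c_l$. Then $\mathbf P(|f-\mathbf Ef|>x)\le2\exp(-2x^2/\sum_lc_l^2)$.

**(R)** (Ross, 2011, Theorem 3.6.) Let mean-zero variables $\xi_i$ have a dependency graph with closed neighborhoods of size at most $k$, and let $v^2=\operatorname{Var}\sum_i\xi_i$. The Wasserstein distance between $\sum_i\xi_i/v$ and $\mathcal N(0,1)$ is at most
$$k^2v^{-3}\sum_i\mathbf E|\xi_i|^3+Ck^{3/2}v^{-2}\Big(\sum_i\mathbf E\xi_i^4\Big)^{1/2}.$$

**(S)** (Schmidt-Hieber, 2020, Theorem 5, with his $N=J$ and $m=\lceil(1+\varsigma)\log_2n\rceil$.) Fix a function that is Hölder of order $\varsigma$ on a unit cube of dimension at most $d$. For sufficiently large $J\le n$, some ReLU MLP approximates it uniformly within $CJ^{-\varsigma/d}$. The MLP has depth $O(\log n)$, width $O(J)$, and $O(J\log n)$ nonzero parameters, all in $[-1,1]$.

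We also use that, for any integrable function $Z$ of $(U_j)_{j\in\mathcal N(i,s)}$,
$$\|\xi_i-\xi_i^{[s]}\|_1\le2\|\xi_i-Z\|_1.\tag{SA.1}$$

**Lemma SA.1** (Entropy). *Under Assumption 3(a), $\mathcal F_n$ has a $1/n$-net in the maximum norm with at most $e^{CV_n}$ elements.*

*Proof.* The computation has at most $2K_n$ stages, each an aggregation or an affine map with its activation. Take two parameter vectors within $\delta$ in the maximum norm. Let $R_k\ge1$ bound all values computed through stage $k$, and let $E_k$ bound their discrepancies. ReLU is 1-Lipschitz and the aggregators are $n^C$-Lipschitz, and all vanish at zero. So we may take $R_0\le n^C$, $E_0=0$, and
$$R_{k+1}\le n^CR_k,\qquad E_{k+1}\le n^C(E_k+R_k\delta).$$
The outputs therefore differ by at most $n^{CK_n}\delta$. There are at most $n^{CP_n}$ supports for the parameter vector. On each, a grid with $n^{CK_n}$ points per coordinate suffices. ∎

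**Lemma SA.2** (Maximal Inequality). *Suppose Assumption 1 holds and $m_n\ge\pi n$. For a constant $C_0$, let the mean-zero variables $\xi_i$ satisfy $\|\xi_i\|_q\le C_0$ and $\|\xi_i-\xi_i^{[s]}\|_1\le C_0\theta_n(s)$ for all $s$. Let $\mathcal V\subseteq[-C_0,C_0]^{\mathcal M_n}$ be nonrandom and have a $C_0/n$-net in the maximum norm of size at most $e^{C_0V_n}$. Then*
$$\sup_{v\in\mathcal V}\frac{|\langle v,\xi\rangle|}{\sqrt{\rho_n}\,\|v\|+\rho_n}=O_p(1).$$

*Proof.* Let $s$ attain (2), $k=N_n(s)$, and $x=V_nk/n$. If $x>1$, then $\rho_n>1$, and the bound $|\langle v,\xi\rangle|\le C_0m_n^{-1}\sum_i|\xi_i|$ suffices. Otherwise put
$$b=C_0x^{-1/q},\qquad\xi_i^\circ=[\xi_i^{[s]}]_b-\mathbf E[\xi_i^{[s]}]_b.$$
Since $\xi_i^{[s]}$ has mean zero and $L^q$ norm at most $C_0$,
$$|\xi_i^\circ|\le2b,\qquad\|\xi_i^\circ\|_2\le C_0,\qquad\|\xi_i-\xi_i^\circ\|_1\le C_0\theta_n(s)+2C_0x^{1-1/q}.$$
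The last bound and Markov's inequality give $\sup_v|\langle v,\xi-\xi^\circ\rangle|=O_p(\rho_n)$.

Each $U_l$ enters at most $k$ of the $\xi_i^\circ$. Apply (F) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. For $|h|\le h_0=(2C_0bk)^{-1}$,
$$\mathbf E\exp\Big(h\sum_iv_i\xi_i^\circ\Big)\le\prod_i\big(\mathbf Ee^{khv_i\xi_i^\circ}\big)^{1/k}\le\exp\Big(C_0^2kh^2\sum_iv_i^2\Big).$$
For $z>0$, Chernoff's bound with $|h|=\min\{h_0,(z/(C_0^2k\sum_iv_i^2))^{1/2}\}$ gives
$$\mathbf P\Big(\Big|\sum_iv_i\xi_i^\circ\Big|>2C_0\Big(kz\sum_iv_i^2\Big)^{1/2}+2C_0bkz\Big)\le2e^{-z}.\tag{SA.2}$$
We may take the net inside $[-C_0,C_0]^{\mathcal M_n}$. Set $z=(C_0+y)V_n$ for $y>0$ and apply a union bound. With probability at least $1-2e^{-y}$, every net point satisfies
$$|\langle v,\xi^\circ\rangle|\le C(1+y)\big(\sqrt x\,\|v\|+x^{1-1/q}\big).$$
Replacing any $v\in\mathcal V$ by its net point changes $\|v\|$ by at most $C_0/n$. It changes $\langle v,\xi^\circ\rangle$ by at most $C_0n^{-1}m_n^{-1}\sum_i|\xi_i^\circ|=O_p(1/n)$. The result follows because $1/n\le x\le x^{1-1/q}\le\rho_n$. ∎

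For the next lemma, let $\partial_l\xi=\mathbf E[\xi\mid U_1,\dots,U_l]-\mathbf E[\xi\mid U_1,\dots,U_{l-1}]$. On arrays of square-integrable functions of $U_1,\dots,U_n$, define the seminorm $\|\cdot\|_*$ by
$$\|\xi\|_*^2=\frac1{m_n}\sum_{l=1}^n\Big(\sum_i\|\partial_l\xi_i\|_2\Big)^2.$$

**Lemma SA.3** (Covariances). *Under Assumption 1, the following hold.*

*(a) $m_n^{-1}\sum_{i,j\in\mathcal M_n}|\operatorname{Cov}(\xi_i,\zeta_j)|\le\|\xi\|_*\|\zeta\|_*$.*

*(b) If each $U_l$ enters at most $k$ of the $\xi_i$, then $\operatorname{Var}\sum_i\xi_i\le m_n\|\xi\|_*^2\le k\sum_i\operatorname{Var}\xi_i$. The inequality between the outer terms holds for any finite index set.*

*Proof.* Orthogonality of martingale differences gives $|\operatorname{Cov}(\xi_i,\zeta_j)|\le\sum_l\|\partial_l\xi_i\|_2\|\partial_l\zeta_j\|_2$. Summing and applying Cauchy–Schwarz over $l$ proves (a). For (b), independence implies $\partial_l\xi_i=0$ unless $U_l$ enters $\xi_i$. Apply Cauchy–Schwarz over the at most $k$ remaining indices, and use $\sum_l\|\partial_l\xi_i\|_2^2=\operatorname{Var}\xi_i$. ∎

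The last lemma concerns model (3). Let $\delta\ge0$, and let $\tilde H,\tilde G_0,\tilde G_1$ be $[0,1]$-valued and uniformly within $\delta$ of $H,G_0,G_1$. Put $\psi_\delta(x)=\min\{1,x_+/\delta\}$ for $\delta>0$ and $\psi_0(x)=\mathbf 1\{x\ge0\}$. Starting from $S^0=D^0=Y^0=0$, iterate
$$\begin{aligned}
D_i^{l+1}&=\psi_\delta\big(\tilde H(W_i,\bar S_i^l)-\nu_i\big),\\
S_i^{l+1}&=\tilde H(W_i,\bar S_i^l)\ \text{ in case (I)},\qquad S_i^{l+1}=D_i^{l+1}\ \text{ in case (C)},\\
Y_i^{l+1}&=\big(\tilde G_1(z_i^l)+D_i^l-1\big)_++\big(\tilde G_0(z_i^l)-D_i^l\big)_+,
\end{aligned}\tag{SA.3}$$
where $z_i^l=(W_i,\bar D_i^l,\bar Y_i^l,\varepsilon_i)$. All iterates lie in $[0,1]$.

**Lemma SA.4** (Perturbed Dynamics). *Under Assumption 5,*
$$\max_{i\in\mathcal N_n}\mathbf E\big(|D_i^l-D_i|+|Y_i^l-Y_i|\big)\le C\big((l+1)\beta^l+\delta\big).$$
*Moreover, $\theta_n(s)\le CN_n(1)(s+1)\beta^s$.*

*Proof.* By construction,
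$$\mathbf 1\{\nu_i\le H(W_i,\bar S_i^l)-2\delta\}\le D_i^{l+1}\le\mathbf 1\{\nu_i\le H(W_i,\bar S_i^l)+2\delta\}.\tag{SA.4}$$

**Step 1.** We show that $\max_i\mathbf E|D_i^l-D_i|\le C(\beta^l+\delta)$. In case (I), contraction gives $\max_i|S_i^l-S_i|\le\beta^l+\delta/(1-\beta)$. The claim follows from (SA.4) and uniformity of $\nu_i$.

In case (C), the neighbors' choices depend on $\nu_i$. We remove this feedback with the cavity device used for epidemic models (e.g., Karrer and Newman, 2010). For $\mathcal Q\subseteq\mathcal N_n$, let $D^{l,\pm,\mathcal Q}$ be round $l$ of best-response dynamics started at zero, with $H$ replaced by $H\pm2\delta$ and the units in $\mathcal Q$ held at zero. These iterates increase in $l$, stabilize by round $n$, and satisfy $D^{l,-,\mathcal Q}\le D^{\infty,+,\mathcal Q}$.

The least equilibrium $\mathbf D$ is the limit of the unperturbed dynamics. By monotonicity, (SA.4), and induction, both $D^l$ and $\mathbf D$ lie between $D^{l,-,\emptyset}$ and $D^{\infty,+,\emptyset}$.

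For $i\notin\mathcal Q$, we claim that
$$D_i^{l+1,\pm,\mathcal Q}=\mathbf 1\big\{\nu_i\le H(W_i,\bar D_i^{l,\pm,\mathcal Q\cup\{i\}})\pm2\delta\big\}.\tag{SA.5}$$
The dynamics for $\mathcal Q$ and $\mathcal Q\cup\{i\}$ agree in every round before $i$ first adopts. If $i$ has not adopted by round $l+1$, both sides are therefore zero. If it first adopts in round $k+1\le l+1$, the inequality on the right holds with $k$ in place of $l$, and hence with $l$ by monotonicity. This proves (SA.5).

Let $x_l=\max_{\mathcal Q,i}\mathbf E[D_i^{\infty,+,\mathcal Q}-D_i^{l,-,\mathcal Q}]$. The threshold in (SA.5) is independent of $\nu_i$, so $x_{l+1}\le4\delta+\beta x_l$. Since $x_0\le1$, we obtain $x_l\le\beta^l+4\delta/(1-\beta)$, as required.

**Step 2.** The last line of (SA.3) is Lipschitz in $D_i^l$, and it equals $\tilde G_{D_i}(z_i^l)$ when $D_i^l$ is replaced by $D_i$. Since $\varsigma>d/2>1$, the functions $G_0,G_1$ are Lipschitz. Hence $y_l=\max_i\mathbf E|Y_i^l-Y_i|$ satisfies
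$$y_{l+1}\le\beta y_l+C(\beta^l+\delta).$$
Iterating proves the first assertion.

**Step 3.** Take $\delta=0$. Then $D_i^l$ is binary, and $(D_i^l,Y_i^l)$ depends only on unobservables in $\mathcal N(i,l)$. The exposure computed from $D^l$ depends only on those in $\mathcal N(i,l+1)$. It differs from $T_i$ with probability at most $CN_n(1)\beta^l$. Applying (SA.1) with $s=l+1$ gives the bound on $\theta_n(s)$ for $s\ge1$. The case $s=0$ is trivial. ∎

## SA.2 Proofs of Main Results

**Proof of Proposition 1.** Let $D_j'$ be $j$'s treatment in its $s$-neighborhood model. The event that $D_j'=D_j$ for all $j\in\mathcal N(i,r)$ fails with probability at most $x=\min\{1,N_n(r)\eta_n(s)\}$.

Let $Y_i^\dagger$ and $Y_i'$ be $i$'s outcomes in its $r$-neighborhood model under $\mathbf D$ and $\mathbf D'$. Let $I'_{iu}$ be its exposure indicator under $\mathbf D'$. Both $Y_i'$ and $I'_{iu}$ depend only on unobservables in $\mathcal N(i,r+s)$, and $\|I_{iu}-I'_{iu}\|_1\le x$.

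If $x>0$, put $b=Mx^{-1/q}$. Splitting on the event above,
$$\big\|I_{iu}Y_i-I_{iu}'[Y_i']_b\big\|_1\le\|Y_i-[Y_i]_b\|_1+\|Y_i-Y_i^\dagger\|_1+2bx\le\gamma_n(r)+3Mx^{1-1/q}.$$
If $x=0$, the final bound holds without truncation. Apply (SA.1). ∎

**Proof of Theorem 1.** Fix $u$ and suppress it. The arrays $I-p$, $1-I/p$, and $I(Y-\mu)$ have mean zero. They are affine in $(I_i,I_iY_i)$ with bounded coefficients, since $|\mu_i|\le M/\pi$. They therefore satisfy the conditions on $\xi$ in Lemma SA.2.

As $F$ ranges over $\mathcal F_n$, each of
$$F-\mu,\qquad(F-\mu)^2,\qquad F-\operatorname{logit}p,\qquad1+e^{-F}-1/p$$
ranges over a bounded, coordinatewise Lipschitz image of $\mathcal F_n$. By Lemma SA.1, these sets satisfy the conditions on $\mathcal V$.

**Step 1.** For squared loss, let $F^*=\mu$ and $v=F-F^*$. Then
$$Q^\mu(F)-Q^\mu(F^*)=\langle v^2,p\rangle+\langle v^2,I-p\rangle-2\langle v,I(Y-\mu)\rangle.$$
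For logistic loss, let $F^*=\operatorname{logit}p$ and again $v=F-F^*$. Taylor's theorem gives
$$Q^p(F)-Q^p(F^*)=\langle v^2,w\rangle-\langle v,I-p\rangle,$$
with $w_i\in[c,C]$ because $F$ and $F^*$ are bounded. Note that $\|v^2\|\le C\|v\|$. In both cases Lemma SA.2 yields $\zeta_n=O_p(1)$ such that, for all $F\in\mathcal F_n$,
$$c\|v\|^2-\zeta_n(\sqrt{\rho_n}\|v\|+\rho_n)\le Q(F)-Q(F^*)\le C\|v\|^2+\zeta_n(\sqrt{\rho_n}\|v\|+\rho_n).$$
Apply the left inequality to the fit and the right inequality to the approximant in Assumption 3(b). With $x=\|\hat F-F^*\|$ and $a$ the relevant approximation error, Assumption 3(c) gives
$$x^2\le O_p(1)\big(\sqrt{\rho_n}\,x+a^2+\rho_n\big).$$
Thus $x=O_p(a+\sqrt{\rho_n})$. This proves (a), since the logistic function is Lipschitz.

**Step 2.** We have $1/\hat p=1+e^{-\hat F^p}$ and $\|1/\hat p-1/p\|\le C\|\hat p-p\|$. Part (b) follows from (a) and Lemma SA.2.

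**Step 3.** We use the standard decomposition (e.g., Farrell, 2015)
$$\frac{I(Y-\hat\mu)}{\hat p}+\hat\mu-\frac{I(Y-\mu)}p-\mu=I(Y-\mu)\Big(\frac1{\hat p}-\frac1p\Big)+(\hat\mu-\mu)\Big(1-\frac Ip\Big)-I(\hat\mu-\mu)\Big(\frac1{\hat p}-\frac1p\Big).$$
The averages of the first two terms on the right are $O_p(e_\mu e_p)$ by (b), since $\sqrt{\rho_n}\le\min\{e_\mu,e_p\}$. The same holds for the third by (a) and Cauchy–Schwarz. Subtracting the identities for $t$ and $t'$ proves (c). ∎

**Proof of Theorem 2.** Write $r=r_n$ and $\zeta=\varphi-\varphi^{[r]}$.

**Step 1.** Interpolation between $L^1$ and $L^q$ gives
$$\|\varphi_i^{[s+1]}-\varphi_i^{[s]}\|_2^2\le\|\varphi_i-\varphi_i^{[s]}\|_2^2\le C\theta_n(s)^\kappa.$$
By Lemma SA.3(b),
$$\|\varphi^{[s+1]}-\varphi^{[s]}\|_*^2\le CN_n(s+1)\theta_n(s)^\kappa,\qquad\|\varphi^{[0]}\|_*\le C.$$
The coefficient $\theta_n(s)$ is constant for $s\ge n$, so finiteness of $\Omega_n(r)$ implies $\varphi^{[n]}=\varphi$. Telescoping gives $\|\zeta\|_*\le C\Omega_n(r)$ and $\|\varphi\|_*\le C(1+\Omega_n(0))$. By Assumption 4,
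$$\|\zeta\|_*(1+\|\varphi\|_*)\to0\qquad\text{and}\qquad N_n(2r)=o(n^{1/4}).\tag{SA.6}$$

**Step 2.** By Lemma SA.3(a) and (SA.6), $m_n^{-1/2}\sum_i\zeta_i\to0$ in $L^2$. Hence $m_n^{-1/2}\sum_i\varphi_i^{[r]}$ has standard deviation $\sigma_n+o(1)$, which is bounded away from zero. Linking units within distance $2r$ gives a dependency graph for its summands. By (R), the standardized sum is within $O(N_n(2r)^2/\sqrt n)=o(1)$ of $\mathcal N(0,1)$ in Wasserstein distance. Theorem 1(c) completes the proof of normality.

**Step 3.** Now assume $e_\mu+e_p=o(n^{-1/4})$. Let $\tilde\sigma^2$ be $\hat\sigma^2$ with $\varphi$ in place of $\hat\varphi$. Put
$$v_i=\sum_{u\in\{t,t'\}}\big(|\hat\mu_{iu}-\mu_{iu}|+|\hat p_{iu}-p_{iu}|\big),\qquad Z_i=(1+|Y_i|)\sum_{j\in\mathcal N(i,b_n)}(1+|Y_j|).$$
We have $|\hat\varphi_i-\varphi_i|\le C(1+|Y_i|)v_i$ and $|\hat\varphi_j|+|\varphi_j|\le C(1+|Y_j|)$. Bounded fourth moments give $\|Z_i\|_2\le CN_n(b_n)\le Cn^{1/4}$. By Theorem 1(a),
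$$|\hat\sigma^2-\tilde\sigma^2|\le C\|v\|\,\|Z\|=o_p(1).$$

**Step 4.** By (SA.6), $b_n\ge2r$ eventually (we may assume $r\le n/2$, since $N_n(2r)=o(n^{1/4})$ makes neighborhoods constant beyond that radius otherwise). If $\ell(i,j)>b_n$, then $\varphi_i-\zeta_i$ and $\varphi_j-\zeta_j$ are independent. Expanding their zero covariance and applying Lemma SA.3(a),
$$|\mathbf E\tilde\sigma^2-\sigma_n^2|\le2\|\zeta\|_*\|\varphi\|_*+\|\zeta\|_*^2\to0.$$

**Step 5.** It remains to show that $\tilde\sigma^2-\mathbf E\tilde\sigma^2=o_p(1)$. Let $s$ attain (2). Since $\rho_n=o(n^{-1/2})$, we have $\theta_n(s)=o(n^{-1/2})$ and $N_n(s)=o(\sqrt n)$.

Interpolation between $L^1$ and $L^4$ gives $\|\varphi_i-\varphi_i^{[s]}\|_{4/3}\le C\theta_n(s)^{2/3}$. By Hölder's inequality, replacing $\varphi$ with $\varphi^{[s]}$ changes $\tilde\sigma^2$ by at most $Cn^{1/4}\theta_n(s)^{2/3}=o(1)$ in $L^1$.

The modified sum has at most $m_nN_n(b_n)$ products, each with bounded variance. Each $U_l$ enters at most $2N_n(s)N_n(b_n)$ of them. By Lemma SA.3(b), the modified statistic has variance at most $CN_n(s)N_n(b_n)^2/n=o(1)$. ∎

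**Proof of Corollary 1.** Since $(1-\kappa/2)(1-1/q)=1/2$, we have $\rho_n=o(n^{-1/2})$ if some radii $s$ satisfy $V_nN_n(s)=o(n^{\kappa/2})$ and $\theta_n(s)=o(n^{-1/2})$. In case (a), take $s=\lceil\alpha^{-1}\log n\rceil$. In case (b), take $s=\lceil(2\alpha)^{-1}\log n+w_n\rceil$, where $w_n\to\infty$ sufficiently slowly.

In case (b), $V_n\ge1$ forces $\kappa\alpha>\lambda$. In both cases, therefore, $\Omega_n(r)\le Ce^{-cr}$. Assumption 4 holds with $r_n=\lceil\log\log n\rceil$. ∎

**Proof of Theorem 3.** We use a mixture argument of Le Cam type.

**Step 1.** Let $\nu_i=(\nu_{i1},\nu_{i2})$ be uniform on $[0,1]^2$ and $\varepsilon_i$ be Bernoulli$(1/2)$, all independent. For $\mathcal S\subseteq\mathcal N_n$, let $k_i=\mathbf 1\{\mathcal S\cap\mathcal N(i,s)\ne\emptyset\}$ and set
$$D_i=\mathbf 1\{\nu_{i1}\le\tfrac12+\tfrac14k_i\},\qquad Y_i=\tfrac12(\bar D_i+\varepsilon_i).$$
For each fixed $\mathcal S$ with $|\mathcal S|\le J$, this defines a model $\mathbf P_{\mathcal S}$. One further model, $\mathbf P_*$, uses the random set $\mathcal S=\{j:\nu_{j2}\le w\}$, where $w=\bar\eta/N_n(s)$. With stars denoting values under $\mathbf P_*$, all models have covariates
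$$X_i=(i/n,\ \operatorname{logit}p^*_{i1},\ \mu^*_{i0},\ \mu^*_{i1}).$$

The variance bound in (a) follows by conditioning on $\mathbf D$, since $\varepsilon_i$ enters $\varphi_i$ with a coefficient of magnitude at least $1/2$. The rest of (a) is immediate.

For (b), outcomes involve only immediate neighbors. In $\mathbf P_{\mathcal S}$, we specify $k_i$ as a function of the own covariate $i/n$, so selection has no interference. In $\mathbf P_*$, the $r$-neighborhood model looks for members of $\mathcal S$ only in $\mathcal N(i,\min\{r,s\})$. It is exact for $r\ge s$, and otherwise errs with probability at most $wN_n(s)=\bar\eta$.

**Step 2.** Under $\mathbf P_{\mathcal S}$, treatments are independent, so
$$\operatorname{logit}p_{i1}=-\operatorname{logit}p_{i0}=k_i\log3,\qquad\mu_{i0}=\mu_{i1}=\tfrac12+\tfrac18\bar k_i,\qquad\tau=0.$$
Let $f(x)=(x+1)_+-2x_++(x-1)_+$. A first layer with $3J$ hidden units computes $\sum_{j\in\mathcal S}f(nX_{i1}-j)=\mathbf 1\{i\in\mathcal S\}$. Each of the next $s$ layers applies $x\mapsto x_+-(x-1)_+$ to $h_i+\sum_jA_{ij}h_j$, which produces $k_i$. One more layer selects $k_i$ or $\bar k_i$, and the output map is affine.

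Under $\mathbf P_*$, each target is a covariate or its negative. The same architecture passes it forward using $x=x_+-(-x)_+$. Taking $B=2$ proves (c).

**Step 3.** Work under $\mathbf P_*$. For neighbors $i,j$, let $a$ and $b$ be the sizes of the intersection and union of their $s$-neighborhoods. Then $a\ge|\mathcal N(i,s-1)|$, $aw\le1/4$, and $bw\le1/2$. Hence
$$\operatorname{Cov}(k_i,k_j)=(1-w)^b\big(1-(1-w)^a\big)\ge aw/4.$$
Also $\operatorname{Cov}(D_i,D_j)=\operatorname{Cov}(k_i,k_j)/16$. Therefore
$$\mu^*_{i1}-\mu^*_{i0}=\frac{\operatorname{Cov}(D_i,Y_i)}{\operatorname{Var}D_i}\ge\frac{w\,|\mathcal N(i,s-1)|}{32},\qquad\text{so}\qquad\tau^*\ge\frac{\bar\eta\,\bar N_n(s-1)}{32N_n(s)}.$$

**Step 4.** Conditional on $\mathcal S$ with $|\mathcal S|\le J$, the data under $\mathbf P_*$ have law $\mathbf P_{\mathcal S}$. Markov's inequality gives $\mathbf P_*(|\mathcal S|>J)\le nw/J\le1/4$. Let $E=\{\tilde\tau\ge\tau^*/2\}$. If $\mathbf P_{\mathcal S}(E)\ge1/4$ for some $\mathcal S$ with $|\mathcal S|\le J$, then (d) holds in that model. Otherwise $\mathbf P_*(E)\le1/2$, and (d) holds in $\mathbf P_*$. ∎

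**Proof of Corollary 2.** Erdős and Sachs (1963) show that there are arbitrarily large $k$-regular graphs with girth at least $\lambda^{-1}\log n-C$. On these graphs, apply Theorem 3 with
$$J=\lceil n^\omega\rceil,\qquad s=\Big\lceil\frac{(1-\omega)\log n}{\alpha+\lambda}\Big\rceil,\qquad\bar\eta=\frac{e^{-\alpha s}}4.$$
The conditions on $\omega$ and $\alpha$ give $(1-\omega)/(\alpha+\lambda)<1/(2\alpha)<1/(2\lambda)$. All $s$-neighborhoods are therefore eventually trees, so $N_n(s)\ge e^{\lambda s}$ and $\bar N_n(s-1)\ge cN_n(s)$. It follows that $JN_n(s)/n\ge e^{-\alpha s}$, so $\bar\eta$ is admissible.

Regularity gives the bound on $N_n$, Proposition 1 with $r=1$ gives the bound on $\theta_n$, and the architecture in Theorem 3 gives the bound on $V_n$. The error in Theorem 3(d) is at least $cn^{-(1-\omega)\alpha/(\alpha+\lambda)}$, which is of larger order than $n^{-1/2}$. ∎

**Proof of Theorem 4.**

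**Step 1 (Approximation).** Choose $\epsilon\in(0,1/4)$ with $\omega\varsigma/d>1/4+\epsilon$, and put $\delta=n^{-1/4-\epsilon}$. For large $n$, result (S) provides MLPs $\tilde H,\tilde G_0,\tilde G_1$ within $\delta$ of their targets. We clip their outputs to $[0,1]$ using two ReLUs each.

Consider one copy of the random features. The first GNN layer computes $W_i$. Each of the next $l=\lceil\log n/\log(1/\beta)\rceil$ layers performs one round of (SA.3), using that copy's features as the unobservables. This is possible because $\psi_\delta(x)=(x/\delta)_+-(x/\delta-1)_+$ and $1/\delta\le n$.

Let $k_1$ and $k_2$ be the least and greatest integers in $\Delta_u\cap[0,n-1]$. One more layer computes
$$\tilde I_i=\Big(1-|D_i^l-d_u|-\Big(k_1-\sum_jA_{ij}D_j^l\Big)_+-\Big(\sum_jA_{ij}D_j^l-k_2\Big)_+\Big)_+,\qquad\tilde Z_i=(Y_i^l+\tilde I_i-1)_+.$$
Evaluated at the exact solution of (3), these Lipschitz formulas return $I_{iu}$ and $I_{iu}Y_i$. By Lemma SA.4, the mean of $(\tilde I_i,\tilde Z_i)$ is therefore within $CN_n(1)\delta$ of $(p_{iu},p_{iu}\mu_{iu})$. The $n$ copies are independent and lie in $[0,1]^2$. Since $n^{-1/2}\le\delta$, their average is within $CN_n(1)\delta$ of the same point in $L^2$.

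Choose an infinitely differentiable function of $(x,y)\in[0,1]^2$ that equals $y/x$ when $x\in[\pi,1-\pi]$. For the propensity score, use $\operatorname{logit}x$ instead. By (S), the output MLP can approximate this function within $\delta$. The function is Lipschitz, and truncation at $B$ does not increase the error. So for each target $F^*$, the resulting GNN satisfies
$$\mathbf E\|F-F^*\|^2\le CN_n(1)^2\delta^2,$$
where the expectation is over the features.

The construction uses $O(\log n)$ layers, MLPs of depth $O(\log n)$ and width $O(J)$, and $O(J\log^2n)$ nonzero parameters. The finitely many state variables are nonnegative, so unused layers can act as the identity at a total cost of $O(\log^2n)$ parameters. Thus $F\in\mathcal F_n$ for large $C_1$ and $n$.

Since $N_n(1)$ is polylogarithmic, Markov's inequality shows that all four approximation errors are at most $n^{-1/4-\epsilon/2}$ with probability tending to one. It suffices to prove the theorem conditionally on an arbitrary sequence of such feature draws. Assumptions 1–3 then hold with $q=\infty$ and $a_\mu+a_p=o(n^{-1/4})$. Set $r_n=\lceil(\log\log n)^4\rceil$.

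**Step 2 (Case (C)).** In (2), take $s=\lceil(1/2+\epsilon')\log n/\log(1/\beta)\rceil$. By Lemma SA.4,
$$\rho_n\le C(\log n)^C\big(n^{\omega+\chi(1/2+\epsilon')-1}+n^{-1/2-\epsilon'}\big).$$
This is $o(n^{-1/2})$ for small $\epsilon'>0$, because $\omega<(1-\chi)/2$. Since $\chi<1$, we have $\beta e^\lambda<1$, and hence $\Omega_n(r)\le C(\log n)^Ce^{-cr}$. Also $N_n(2r_n)=n^{o(1)}$. Assumption 4 holds, and Theorem 2 applies.

**Step 3 (Case (I)).** The proofs of Theorems 1 and 2 use the decay of dependence only through Lemma SA.2, property (SA.6), and Step 5 of the proof of Theorem 2. We establish each directly.

Changing $U_l$ alters no treatment other than $D_l$, because $\mathbf S$ is nonrandom. The resulting absolute changes $y_i$ in outcomes satisfy
$$y_i\le\mathbf 1\{i=l\}+C\tilde A_{il}+\beta\bar y_i.$$
Iterating gives $y_i\le CR_{il}$, where $\mathbf R=\sum_{k\ge0}\beta^k\tilde{\mathbf A}^k$. Consequently, any affine function of $(I_{iu},I_{iu}Y_i)_{u\in\{t,t'\}}$ with bounded coefficients changes by at most
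$$\Lambda_{il}=C(R_{il}+A_{il}).$$
On non-isolated units, conjugating $\tilde{\mathbf A}$ by the square root of the degree matrix gives a symmetric contraction. Hence $\|\tilde{\mathbf A}^k\|_{\rm op}\le N_n(1)^{1/2}$ for all $k$, and $\|\boldsymbol\Lambda\|_{\rm op}\le CN_n(1)$.

*Maximal inequality.* For each array $\xi$ in the proof of Theorem 1, result (M) gives
$$\mathbf P\Big(\Big|\sum_iv_i\xi_i\Big|>CN_n(1)\Big(z\sum_iv_i^2\Big)^{1/2}\Big)\le2e^{-z}.$$
Use this in place of (SA.2), with $\xi^\circ=\xi$. Lemma SA.2, and hence Theorem 1, then holds with $\rho_n$ replaced by $V_nN_n(1)^2/n=o(n^{-1/2})$.

*Property (SA.6).* We have $\|\partial_l\varphi_i\|_2\le\Lambda_{il}$, so $\|\varphi\|_*\le CN_n(1)$. Integrating out independent coordinates preserves bounded differences. Thus $\zeta=\varphi-\varphi^{[r_n]}$ satisfies
$$\|\partial_l\zeta_i\|_2\le\min\{2\Lambda_{il},\ C\theta_n(r_n)^{1/2}\}.$$
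Fix $k\ge1$. Use the second bound when $\ell(i,l)\le k$ and the first otherwise. In the latter case, only powers of $\tilde{\mathbf A}$ above $k$ contribute to $\Lambda_{il}$. Therefore
$$\|\zeta\|_*\le CN_n(k)\,\theta_n(r_n)^{1/2}+C\beta^kN_n(1)^{1/2}.$$
Take $k=\lceil(\log\log n)^2\rceil$. Then $N_n(k)\le N_n(1)^k\le\exp(C(\log\log n)^3)$, while Lemma SA.4 gives $\theta_n(r_n)\le\exp(-c(\log\log n)^4)$ for large $n$. So $\|\zeta\|_*$ vanishes faster than any negative power of $\log n$. Finally, $N_n(2r_n)\le N_n(1)^{2r_n}=n^{o(1)}$. This proves (SA.6).

*Variance estimator.* Changing $U_l$ changes $\tilde\sigma^2$ by at most $Cm_n^{-1}N_n(b_n)\sum_i\Lambda_{il}$. Summing the squared martingale differences gives
$$\operatorname{Var}\tilde\sigma^2\le CN_n(b_n)^2N_n(1)^2/n\to0.$$
This replaces Step 5 of the proof of Theorem 2, and Steps 2–4 of that proof apply unchanged. ∎
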